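# Secondhand Opinions: Belief Convergence in Networks with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williams (2017) shows that an agent who hears infinitely many opinions, each formed from a private signal alone, comes to believe what he would believe if he knew the distribution of types. We extend this theorem to *secondhand* opinions, formed after listening to others. Agents speak in sequence on a network with independent neighborhoods. A secondhand opinion reveals the speaker's posterior about his own parameter, or just one draw from it. If one signal carries finite information about the population and neighborhood sizes diverge in probability, then beliefs converge in probability to those of an observer of every signal. The parameter space may be any Polish space and the number of types is unrestricted. Signal densities are positive, but need not be continuous, ordered or identified. The reason is that averaging opinions performs a step of the EM algorithm. In a class of environments with two parameter values, diverging neighborhoods are also necessary. With finitely many parameter values, linearly independent densities and shares bounded away from zero, hearing $M$ recent speakers leaves a long-run squared error of order at most $1/M$. This order is exact in a Gaussian case.

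## 1 Introduction

Most of the opinions we hear have already been shaped by other opinions. A listener seldom knows how much of a speaker's view comes from experience and how much is an echo. When people differ in unobserved ways there is a second difficulty: the speaker is talking about what suits him, which may not suit the listener.

Williams (2017) studies the second difficulty. In his model of *dual learning*, each agent learns about his own parameter and about the composition of the population. His belief convergence theorem (Proposition 5) assumes an identified mixture of finitely many types. It states that an agent's posterior converges to the one obtained by updating the true distribution of parameters on his own signal. Every opinion in that theorem is a one-to-one function of the speaker's signal, so no speaker has been influenced by anyone. We ask what happens when the speakers have themselves been listening.

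**Restaurant.** A diner reads some reviews, eats a meal, and posts his view of whether the restaurant suits him. Later diners cannot tell which reviews he read.

**Politics.** A voter names the policy he thinks best fits his values, after conversations that his audience did not witness.

Our main result, Theorem 1, is that beliefs still converge provided that the number of people each agent hears grows without bound. We assume that neighborhoods are independent, that one signal carries finite information about the population, and that secondhand opinions convey at least a draw from the speaker's forecast of his next signal. Nothing else is asked of the network. The theorem contains Williams's as a special case. It also dispenses with finitely many types and continuity, and it describes the limit when identification fails.

Proposition 2 gives a converse, using environments with two parameter values. Hence a network guarantees convergence in all of our environments *if and only if* its neighborhood sizes diverge. Propositions 3 and 4 describe what neighborhoods of a fixed size achieve.

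The usual proof of learning in networks lets an agent copy a neighbor and then do slightly better. Copying is of little use here, since the neighbor has a different parameter. We let the agent average instead. The average of many posteriors is approximately an average of steps of the EM algorithm, each started from what one speaker had heard. The listener need not know the starting points, because an EM step raises the likelihood from any of them.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 contains the main theorem and its converse. Section 5 treats neighborhoods of fixed size and Section 6 concludes. Proofs are in the appendix.

## 2 Related Literature

Williams's theorem rests on Doob (1949). Versions of Doob's theorem for finite mixtures are due to Nobile (1994) and Miller (2022), and posterior rates to Guha, Ho and Nguyen (2021) and Ohn and Lin (2023), among others. In this work the observer sees independent draws from the mixture. Our observer sees the dependent conclusions of other Bayesians.

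For agents with a common objective, Banerjee and Fudenberg (2004) and Acemoglu et al. (2011) developed the *improvement principle*, and we borrow the outline of their argument. Lobel and Sadler (2015) and Kartik et al. (2024) extend it. The latter allow many states and, like us, use compactness to make the improvement uniform. Zhao (2026) applies the principle when an agent can only estimate a weighted share of past actions.

With a common binary state, Gaussian signals and revealed beliefs, Dasaratha and He (2026) show that learning occurs exactly when each agent's most recent neighbor tends to infinity. One neighbor is then enough. They also show how an unobserved common source confounds many opinions. Dasaratha, Golub and Hak (2023) find that large neighborhoods can aggregate poorly when the state changes over time.

Smith and Sørensen (2000) and Goeree, Palfrey and Rogers (2006) study diverse preferences when everyone observes the whole history. The closest work on networks is Lobel and Sadler (2016). With a binary state and a known distribution of tastes, they find that diversity harms learning in sparse networks and can help in dense ones. In our problem the distribution of tastes is itself the unknown, and it may be infinite-dimensional.

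The ascent property of EM (Lemma 6) is classical; see Dempster, Laird and Rubin (1977), Laird (1978) and Csiszár and Tusnády (1984). Griffiths and Kalish (2007) relate a chain of language learners to EM. Agents who communicate draws from their beliefs appear in Salhab, Ajorlou and Jadbabaie (2020). What is new here, to our knowledge, is the use of EM as an improvement principle for fully Bayesian agents, the uniform bound on its gain (Lemma 7), and the resulting characterization of networks.

## 3 Dual Learning in a Network

### 3.1 The Unheard Speaker

Hearing infinitely many opinions is not enough once they are secondhand. The following is a version of the confound in Dasaratha and He (2026).

Everyone has the same parameter $\theta^*$, and $s_j=\theta^*+\epsilon_j$, where $\theta^*$ and the $\epsilon_j$ are independent standard normals. Agents 1 and 2 hear nobody. Each agent $j\ge3$ hears only agent 1 and announces his posterior, which is $\mathcal N\big((s_1+s_j)/3,\,1/3\big)$.

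Now let agent 2 listen to agents $3,4,\dots$. From all of them together he learns only $\theta^*+s_1=2\theta^*+\epsilon_1$. His posterior variance converges to $1/6$, whereas firsthand opinions would drive it to zero.

### 3.2 The Model

**Population.** The parameter space $\Theta$ and the signal space $S$ are Polish. The signal distribution $F_\theta$ has a strictly positive density $f_\theta(s)$, jointly measurable, with respect to a $\sigma$-finite measure $\lambda$. For a probability measure $q$ on $\Theta$, write

$$
g_q(s)=\int f_\theta(s)\,q(d\theta),\qquad \Pi(d\theta\mid s,q)=\frac{f_\theta(s)\,q(d\theta)}{g_q(s)},
$$

and let $G_q$ be the distribution with density $g_q$.

Nature draws a probability measure $\pi^*$ on $\Theta$ from an arbitrary known prior, with mean $\bar\pi$. Given $\pi^*$, the pairs $(\theta_n,s_n)$ are independent, with $\theta_n\sim\pi^*$ and $s_n\sim F_{\theta_n}$. We abbreviate $G^*=G_{\pi^*}$ and $g^*=g_{\pi^*}$. Williams's model is the case $\pi^*=\sum_{t=1}^T\gamma_t\delta_{\theta^t}$. His assumption of mutual absolute continuity allows the densities to be chosen positive.

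**Network.** Agent $n$ has a neighborhood $N_n\subset\{1,\dots,n-1\}$. Neighborhoods have known distributions and are independent of each other and of everything else. Deterministic networks are included. Agent $n$ privately observes $N_n$ and the opinions $y_j$, $j\in N_n$, which generate a $\sigma$-algebra $\mathcal I_n$. His *social belief* and his posterior about $\theta_n$ are

$$
q_n=E[\pi^*\mid\mathcal I_n],\qquad \Pi_n=\Pi(\cdot\mid s_n,q_n).
$$

**Opinions.** The opinion $y_n$ takes values in a Polish space. It is a known measurable function of $s_n$, of what $n$ has observed, and of an independent private randomization $\xi_n$. Each agent is of one of two kinds, fixed in advance.

1. His opinion is *firsthand* if it is a one-to-one function of $s_n$. We then write $D_n(y_n,\cdot)=\delta_{s_n}$.
2. His opinion is *secondhand* if there is a probability kernel $D_n$ such that
$$
E\big[D_n(y_n,A)\mid s_n,\mathcal I_n\big]=G_{\Pi_n}(A)\quad\text{for all measurable }A\subset S. \tag{1}
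$$

Condition (1) says that a listener can simulate one draw from the speaker's forecast of his own next signal. It holds if the speaker announces $\Pi_n$, with $D_n(y,\cdot)=G_y$. It also holds if he announces a single draw from $\Pi_n$, with $D_n(y,\cdot)=F_y$.

**Information.** Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and set

$$
J_0=E\,\mathrm{KL}(G^*\|G_{\bar\pi}),\qquad J_n=E\,\mathrm{KL}(G^*\|G_{q_n}).
$$

The environment has *finite information* if $J_0<\infty$. The number $J_0$ is the mutual information between $\pi^*$ and one signal, and is at most that between $\theta_1$ and $s_1$. It is therefore finite when $\Theta$ or $S$ is finite, and in Williams's normal model.

**Benchmark.** Let $\pi^\circ=E[\pi^*\mid G^*]$. We show in the appendix that an observer of every signal holds the belief $\Pi(\cdot\mid s_n,\pi^\circ)$ about $\theta_n$. The population is *identified* if $\pi^*$ is almost surely a measurable function of $G^*$, in which case $\pi^\circ=\pi^*$. Williams's identification assumption implies this, because an injective Borel map between Polish spaces has a Borel inverse on its image (Kechris, 1995, Section 15).

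## 4 Belief Formation from Secondhand Opinions

### 4.1 One Round of Listening

Suppose that many speakers share the social belief $q$ while the true population is $\pi$. The average of their posteriors is close to

$$
r(q,\pi)=\int\Pi(\cdot\mid s,q)\,G_\pi(ds). \tag{2}
$$

This is the EM update of the mixing distribution $q$ when the data have distribution $G_\pi$.

#### 4.1.1 Restaurant Example

Let $\Theta=\{0,1\}$, and let a meal correctly indicate whether the restaurant suits the diner with probability $0.75$. Suppose that it suits 90 percent of diners, so 70 percent enjoy their meal.

If reviewers start from the social belief $0.5$, their posteriors are $0.75$ or $0.25$ and average $0.6$. If the next group starts from $0.6$, its posteriors average about $0.67$. Each round moves toward $0.9$, although no reader needs to know where the reviewers started. Bayesian readers forecast at least as well as readers who simply adopt the average.

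### 4.2 Growing Neighborhoods

In general, speakers start from different and correlated social beliefs, and $\pi^*$ may be singular with respect to all of them. The logic of the example survives. Let $\rho$ be the Prokhorov metric.

**Theorem 1 (Belief Convergence in Networks).** Suppose that $|N_n|\to\infty$ in probability. Suppose also that the environment has finite information, or that all opinions are firsthand.

(a) For every bounded measurable $\varphi$ on $\Theta$,
$$
E\left|\int\varphi\,d\Pi_n-\int\varphi\,d\Pi(\cdot\mid s_n,\pi^\circ)\right|\to0 .
$$
Moreover, $\rho\big(\Pi_n,\Pi(\cdot\mid s_n,\pi^\circ)\big)\to0$ in probability.

(b) Fix an agent $i$ and any sequence $j_1<j_2<\cdots$. Suppose that, after speaking, $i$ goes on to hear $y_{j_1},y_{j_2},\dots$. Then his posterior about $\theta_i$ almost surely converges weakly to $\Pi(\cdot\mid s_i,\pi^\circ)$. If the population is identified, his posterior about $\pi^*$ almost surely converges weakly to the point mass at $\pi^*$.

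Take an identified finite mixture, let every opinion be firsthand, and let $N_n=\{1,\dots,n-1\}$. Part (b) is then Proposition 5 of Williams (2017). That case needs only Doob's argument, and the content of Theorem 1 lies in the secondhand case.

Part (b) also explains the failure in Section 3.1. The listener there hears enough people, but the people he hears do not.

### 4.3 Bounded Neighborhoods

With a common state, one posterior summarizes everything that its speaker knows. With heterogeneous agents, it mixes what he knows about the population with his own signal. This contamination persists however well informed he is.

When $\Theta=\{0,1\}$, we write $p^*=\pi^*(\{1\})$ and identify beliefs with numbers in $[0,1]$.

**Proposition 2 (Necessity).** Let $\Theta=\{0,1\}$ and let $p^*$ have an atomless prior. Suppose that $\log\big(f_1(s)/f_0(s)\big)$ has a bounded Lebesgue density under both $F_0$ and $F_1$. Suppose that each secondhand opinion is a function of $\Pi_n$ and $\xi_n$ alone. If the conclusion of Theorem 1(a) holds, then $|N_n|\to\infty$ in probability.

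Normal signals, a uniform prior on $p^*$ and announced posteriors satisfy these conditions. Consequently, *a network yields the conclusion of Theorem 1(a) in every finite-information environment if and only if $|N_n|\to\infty$ in probability.*

## 5 Extensions

### 5.1 Neighborhoods of a Fixed Size

Let the network be deterministic and fix $M\ge1$. Say that every agent has *depth* 0. Say that an agent has depth $L+1$ if he hears at least $M$ agents, each of whom is firsthand or has depth $L$. The next result places no condition on the rest of the network.

**Proposition 3 (Uniform Bounds).**

(a) Suppose that the environment has finite information. For every $\delta>0$ there are $M$ and $L$, depending only on $\delta$, the prior and the densities, such that every agent of depth $L$ has $J_n\le\delta$.

(b) Suppose that $\Theta$ is finite, the densities $f_\theta$ are linearly independent in $L^1(\lambda)$, and $\pi^*(\theta)\ge\eta>0$ for all $\theta$ almost surely. There are $C<\infty$ and $\beta<1$, depending only on $\eta$ and the densities, such that for all $M$ and $L$ every agent of depth $L$ satisfies
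$$
E|q_n-\pi^*|^2\le C\left(\beta^L+\frac1M\right).
$$

Under the conditions of (b), a depth of order $\log M$ is enough for $M$ secondhand opinions to deliver the order of accuracy of $M$ raw signals.

### 5.2 The Limits of Accumulation

Each secondhand opinion draws on a long chain of earlier signals, so one might hope to do better than $1/M$. In the following case this is impossible.

**Proposition 4 (Exact Order).** Let $\Theta=\{0,1\}$ and $F_\theta=\mathcal N(\theta,1)$. Let $p^*$ have a bounded density supported in $[\eta,1-\eta]$, where $\eta>0$. Suppose that all agents announce their posteriors on a deterministic network, that $|N_n|=M$ for all large $n$, and that $\min N_n\to\infty$. There are constants $0<c<C$, independent of $M$ and of the network, such that
$$
\frac cM\le\limsup_{n\to\infty}E(q_n-p^*)^2\le\frac CM .
$$

## 6 Conclusion

Under finite information, dual learning does not require uninfluenced speakers. It is enough that everyone eventually hears many people, and no weaker condition on the network works in all environments.

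Two questions remain open. We do not know whether finite information can be dropped when opinions are secondhand. We also do not cover reports that fail (1), such as deterministic binary actions or, in general, posterior means with more than two parameter values.

## A Mathematical Appendix

Write $\|\cdot\|$ for the $L^1$ norm. For a finite measurable partition $\mathcal A$ of $S$, let $\mathrm{KL}_{\mathcal A}$ be the divergence between the vectors of cell probabilities, ignoring $\lambda$-null cells. We use the following standard facts (Gray, 2011).

- $\mathrm{KL}$ is convex and satisfies the chain rule and Pinsker's inequality $\|P-Q\|^2\le2\,\mathrm{KL}(P\|Q)$.
- $\mathrm{KL}_{\mathcal A}\le\mathrm{KL}$, and $\mathrm{KL}_{\mathcal A}$ increases to $\mathrm{KL}$ along any refining sequence of partitions that generates the Borel sets.

For an arbitrary $\sigma$-algebra $\mathcal I$, put $q=E[\pi^*\mid\mathcal I]$ and

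$$
J(\mathcal I)=E\,\mathrm{KL}(G^*\|G_q),\qquad \Gamma(\mathcal I)=E\,\mathrm{KL}\big(r(q,\pi^*)\,\|\,q\big).
$$

Define $J_{\mathcal A}(\mathcal I)$ in the same way as $J(\mathcal I)$, using $\mathrm{KL}_{\mathcal A}$. Thus $J_n=J(\mathcal I_n)$.

**Lemma 5 (Best Forecasts).** Suppose $J_0<\infty$.

(a) If $H$ is an $\mathcal I$-measurable random distribution with a positive density, then $J(\mathcal I)\le E\,\mathrm{KL}(G^*\|H)$. In particular, $J(\mathcal I)\le J_0$. The same holds on any finite partition.

(b) For every $\varepsilon>0$ there is a finite partition $\mathcal A$ such that $J(\mathcal I)\le J_{\mathcal A}(\mathcal I)+\varepsilon$ for all $\mathcal I$.

*Proof.* Let $h$ be the density of $H$, and write $\log(g^*/h)=\log(g^*/g_q)+\log(g_q/h)$. Integrate against $G^*$ and take expectations, using $E[G^*\mid\mathcal I]=G_q$ in the second term. Both negative parts have expected integral at most 1. Hence

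$$
E\,\mathrm{KL}(G^*\|H)=J(\mathcal I)+E\,\mathrm{KL}(G_q\|H), \tag{3}
$$

and likewise on a partition. This proves (a).

For (b), take $H=G_{\bar\pi}$ and subtract the partition version of (3) from (3). Since $\mathrm{KL}_{\mathcal A}(G_q\|H)\le\mathrm{KL}(G_q\|H)$,

$$
J(\mathcal I)-J_{\mathcal A}(\mathcal I)\le J_0-E\,\mathrm{KL}_{\mathcal A}(G^*\|G_{\bar\pi}).
$$

The right side does not involve $\mathcal I$, and it can be made small by monotone convergence. ∎

**Lemma 6 (EM Ascent).** If $\mathrm{KL}(G_\pi\|G_q)<\infty$ and $r=r(q,\pi)$, then
$$
\mathrm{KL}(G_\pi\|G_r)\le\mathrm{KL}(G_\pi\|G_q)-\mathrm{KL}(r\|q).
$$

*Proof.* Put $w=g_\pi/g_q$ and $a(\theta)=\int wf_\theta\,d\lambda$. By (2), $a=dr/dq$. Jensen's inequality gives

$$
\log\frac{g_r(s)}{g_q(s)}=\log\int a\,d\Pi(\cdot\mid s,q)\ge\int\log a\,d\Pi(\cdot\mid s,q).
$$

Integrate against $G_\pi$. By (2), the right side becomes $\int\log a\,dr=\mathrm{KL}(r\|q)$, where the negative part of $\log a$ is $r$-integrable. Finally,
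$$
\mathrm{KL}(G_\pi\|G_q)=\mathrm{KL}(G_\pi\|G_r)+\int\log(g_r/g_q)\,dG_\pi .\qquad∎
$$

For an arbitrary $q$, the gain $\mathrm{KL}(r\|q)$ can vanish far from the truth. For instance, EM never moves a point mass. The next lemma shows that this cannot happen on average when $q$ is a Bayesian belief.

**Lemma 7 (No Stalling).** Suppose $J_0<\infty$. For every $\delta>0$ there is $\gamma>0$ such that, for all $\mathcal I$, $J(\mathcal I)\ge\delta$ implies $\Gamma(\mathcal I)\ge\gamma$.

*Proof.* Fix $\varepsilon>0$. The space $L^1(\lambda)$ is separable, so we can partition $\Theta$ into measurable sets $C_0,\dots,C_m$, independently of $\mathcal I$, with two properties. First, $\bar\pi(C_0)\le\varepsilon$. Second, $\|f_\theta-f_{\theta'}\|\le\varepsilon$ whenever $\theta$ and $\theta'$ lie in the same $C_k$ with $k\ge1$.

Take $w$, $a$ and $r$ as in Lemma 6, with $\pi=\pi^*$. Let

$$
u(x)=\frac{x-1}{x+1},\qquad v(\theta)=\int u(w)f_\theta\,d\lambda .
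$$

Since $|u|\le1$, we have $|v|\le1$, and $v$ varies by at most $\varepsilon$ on each $C_k$ with $k\ge1$. Since $u$ is concave, $v\le u(a)\le|a-1|$.

The identity $x\,u(x)=\frac{(x-1)^2}{2(x+1)}+\frac{x-1}2$ and the Cauchy–Schwarz inequality give

$$
\int v\,d\pi^*=\int u(w)\,w\,g_q\,d\lambda=\frac12\int\frac{(g^*-g_q)^2}{g^*+g_q}\,d\lambda\ge\frac14\|g^*-g_q\|^2. \tag{4}
$$

Now suppose that $k\ge1$ and $q(C_k)\ge\varepsilon/m$. Compare $v(\theta)$ with its $q$-average over $C_k$. For every $\theta\in C_k$,

$$
v(\theta)\le\varepsilon+\frac m\varepsilon\int|a-1|\,dq=\varepsilon+\frac m\varepsilon\|r-q\|.
$$

On the remaining cells use $v\le1$. Because $E[\pi^*\mid\mathcal I]=q$, their expected $\pi^*$-mass is

$$
\bar\pi(C_0)+E\sum_{k\ge1}q(C_k)\,\mathbf 1\{q(C_k)<\varepsilon/m\}\le2\varepsilon .
$$

Together with (4) and Pinsker's inequality, this yields

$$
\tfrac14E\|g^*-g_q\|^2\le3\varepsilon+\frac m\varepsilon\sqrt{2\,\Gamma(\mathcal I)} .
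$$

So along any sequence of $\sigma$-algebras with $\Gamma(\mathcal I)\to0$, we have $E\|g^*-g_q\|\to0$.

For a fixed partition $\mathcal A$, the number $J_{\mathcal A}(\mathcal I)$ equals the expected entropy of $G_q$ on $\mathcal A$ minus that of $G^*$. Entropy is bounded and uniformly continuous on a finite simplex, so $J_{\mathcal A}(\mathcal I)\to0$ along the sequence. Lemma 5(b) then gives $J(\mathcal I)\to0$, which proves the claim. ∎

Set $r_j=\pi^*$ if agent $j$ is firsthand and $r_j=r(q_j,\pi^*)$ if he is secondhand. Let $K_j=E\,\mathrm{KL}(G^*\|G_{r_j})$. If $J_0<\infty$, then Lemmas 5–7 show that, for $\delta$ and $\gamma$ as in Lemma 7,

$$
K_j\le J_j\le J_0,\qquad K_j\le\max\{\delta,\;J_j-\gamma\}. \tag{5}
$$

For a finite nonempty set $B$ of agents, define

$$
\hat p_B(A)=\frac1{|B|}\sum_{j\in B}D_j(y_j,A),\qquad p_B(A)=\frac1{|B|}\sum_{j\in B}G_{r_j}(A).
$$

**Lemma 8 (Listening).**

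(a) For every finite partition $\mathcal A$, $\;E\sum_{A\in\mathcal A}\big(\hat p_B(A)-p_B(A)\big)^2\le1/|B|$.

(b) Suppose $J_0<\infty$. For every $\varepsilon>0$ there is $M(\varepsilon)$, depending only on $\varepsilon$, the prior and the densities, with the following property. If $|B|\ge M(\varepsilon)$ and the opinions $(y_j)_{j\in B}$ are $\mathcal I$-measurable, then
$$
J(\mathcal I)\le\varepsilon+\frac1{|B|}\sum_{j\in B}K_j .
$$

*Proof.* (a) Let $\mathcal H_j$ be generated by $\pi^*$, $N_1,\dots,N_j$ and $(s_k,\xi_k)_{k<j}$. It contains $\mathcal I_j$. Given $\mathcal H_j$, the signal $s_j$ has law $G^*$ and $\xi_j$ is independent of it.

For a secondhand agent, integrate over $\xi_j$ using (1), and then over $s_j$ using (2). This gives $E[D_j(y_j,A)\mid\mathcal H_j]=G_{r_j}(A)$. For a firsthand agent the same equality is immediate. The vectors $\big(D_j(y_j,A)-G_{r_j}(A)\big)_{A\in\mathcal A}$ are therefore martingale differences. Each has expected squared Euclidean norm at most 1, and (a) follows.

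(b) Take $\mathcal A$ from Lemma 5(b) for $\varepsilon/2$, and let it have $m$ cells. Put $t=|B|^{-1/4}$ and $H(A)=(\hat p_B(A)+t)/(1+mt)$. For each cell,

$$
\log\frac{p_B(A)}{H(A)}\le mt+\frac{|\hat p_B(A)-p_B(A)|}{t}.
$$

By Lemma 5(a), part (a) above and convexity,

$$
J_{\mathcal A}(\mathcal I)\le E\,\mathrm{KL}_{\mathcal A}(G^*\|p_B)+mt+\frac1{t\sqrt{|B|}}\le\frac1{|B|}\sum_{j\in B}K_j+(m+1)|B|^{-1/4}.
$$

Choose $M(\varepsilon)$ so that the last term is at most $\varepsilon/2$. ∎

**Proof of Theorem 1.**

*Step 1: $K_j\to0$.* This is trivial if all opinions are firsthand, so assume $J_0<\infty$. The neighborhood $N_n$ is independent of $(\pi^*,y_1,\dots,y_{n-1})$, so

$$
J_n=\sum_B\Pr(N_n=B)\,J\big(\sigma(y_j:j\in B)\big).
$$

At most $j_0$ members of any $B$ have index at most $j_0$. For $M\ge M(\varepsilon)$, Lemma 8(b) and (5) therefore give

$$
J_n\le\varepsilon+J_0\Pr(|N_n|<M)+\frac{j_0J_0}M+\sup_{j>j_0}K_j .
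$$

Let $n$, $M$ and $j_0$ tend to infinity in that order, and then let $\varepsilon\to0$. With $J^*=\limsup J_n$, we obtain $J^*\le\limsup K_j$.

If $J^*>0$, then (5) with $\delta=J^*/2$ gives $J^*\le\max\{J^*/2,\,J^*-\gamma\}$, a contradiction. Hence $J_n\to0$, and so $K_j\to0$.

*Step 2: large samples reveal $G^*$.* By Step 1 and Pinsker's inequality, $E|G_{r_j}(A)-G^*(A)|\to0$ for every measurable $A$. Lemma 8(a) then implies

$$
\sup_{B:\,|B|\ge M}E\,|\hat p_B(A)-G^*(A)|\to0\quad\text{as }M\to\infty. \tag{6}
$$

*Step 3: the benchmark.* Let $\mathcal K$ be generated by all signals, randomizations and neighborhoods. By the law of large numbers, $G^*$ is $\mathcal K$-measurable up to null sets. Given $G^*$, the signals are independent draws from $G^*$ whatever $\pi^*$ is. Hence $E[\pi^*\mid\mathcal K]=\pi^\circ$.

Given $\mathcal K$ and $\pi^*$, the law of $\theta_n$ is $f_\theta(s_n)\,\pi^*(d\theta)/g^*(s_n)$. Since $G_{\pi^\circ}=E[G^*\mid G^*]=G^*$, the denominator equals $g_{\pi^\circ}(s_n)$ almost surely, and this is $\mathcal K$-measurable. Therefore

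$$
\Pr(\theta_n\in\cdot\mid\mathcal K)=\Pi(\cdot\mid s_n,\pi^\circ). \tag{7}
$$

*Step 4: part (a).* The law of $(G^*,s_n)$ does not depend on $n$. Consider the functions $h$, integrable under this law, for which

$$
E\big|h(G^*,s_n)-E[h(G^*,s_n)\mid s_n,\mathcal I_n]\big|\to0 .
$$

They form a closed subspace of $L^1$. By (6) and $|N_n|\to\infty$, this subspace contains every product $\mathbf 1_{A_0}(s)\prod_{k=1}^{\ell}G^*(A_k)$. These products are closed under multiplication and generate the $\sigma$-algebra, so their span is dense by the monotone class theorem. The subspace is thus all of $L^1$.

Take $h(G^*,s)=\int\varphi\,d\Pi(\cdot\mid s,\pi^\circ)$. By (7), its conditional expectation given $(s_n,\mathcal I_n)$ is $\int\varphi\,d\Pi_n$. This proves the first claim.

For the second claim, partition $\Theta$ into $C_0,\dots,C_m$, where $\bar\pi(C_0)\le\varepsilon$ and the other cells have diameter less than $\varepsilon$. Then

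$$
\rho\big(\Pi_n,\Pi(\cdot\mid s_n,\pi^\circ)\big)\le\varepsilon+\Pi_n(C_0)+\sum_{k\ge1}\big|\Pi_n(C_k)-\Pi(C_k\mid s_n,\pi^\circ)\big|.
$$

The expectation of the right side has limit superior at most $2\varepsilon$.

*Step 5: part (b).* By (6), $G^*$ is measurable with respect to $\sigma(y_{j_1},y_{j_2},\dots)$ up to null sets. Agent $i$'s limiting information therefore lies between $\sigma(G^*,s_i)$ and $\mathcal K$. By (7) and martingale convergence, his conditional expectation of $\varphi(\theta_i)$ converges almost surely to $\int\varphi\,d\Pi(\cdot\mid s_i,\pi^\circ)$. Applying this to a countable convergence-determining family of bounded continuous $\varphi$ gives weak convergence.

If the population is identified, $\pi^*$ is measurable with respect to his limiting information. The same argument, on the Polish space of probability measures on $\Theta$, proves the last claim. ∎

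**Proof of Proposition 2.** Since $F_0\ne F_1$, the population is identified. Put $b_n=\Pi(\{1\}\mid s_n,\pi^*)$. Its law is concentrated on $(0,1)$ and does not depend on $n$. If $\Pi_n-b_n\to0$ in probability, then

$$
\operatorname{logit}q_n-\operatorname{logit}p^*=\operatorname{logit}\Pi_n-\operatorname{logit}b_n\to0
$$

in probability, so $q_n\to p^*$. It now suffices to find, for each $M$, a $\delta>0$ such that

$$
\Pr(|q_n-p^*|>\delta)\ge\tfrac14\Pr(|N_n|\le M)\quad\text{for all }n. \tag{8}
$$

Let $Y_j=s_j$ for a firsthand agent. For a secondhand agent let

$$
Y_j=\operatorname{logit}\Pi_j=\operatorname{logit}q_j+\log\frac{f_1(s_j)}{f_0(s_j)} .
$$

Each opinion $y_j$ is a function of $(Y_j,\xi_j)$.

Since $\Pi_j=E[b_j\mid s_j,\mathcal I_j]$, we have

$$
\Pr(\Pi_j\le t)\le\Pr(b_j\le\sqrt t)+\frac{E[b_j\mathbf 1\{\Pi_j\le t\}]}{\sqrt t}\le\Pr(b_1\le\sqrt t)+\sqrt t .
$$

A symmetric bound holds near 1. So there is $R$ such that $\Pr(|Y_j|>R)\le1/(2M)$ for every secondhand $j$.

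Let $d$ bound the two densities in the statement, and write $\xi=(\xi_j)_{j\ge1}$. Condition on $p^*$, $\xi$, all neighborhoods and $s_1,\dots,s_{j-1}$. The conditional law of $Y_j$ is at most $F_0+F_1$ if $j$ is firsthand, and at most $d$ times Lebesgue measure if he is secondhand.

Fix $B$ with $|B|\le M$. Conditioning successively shows that, given $(p^*,\xi)$, the law of $(Y_j)_{j\in B}$ is at most the product of these fixed measures. That product gives mass at most $W=\max\{2,2dR\}^M$ to the set where all secondhand coordinates lie in $[-R,R]$. As $\xi$ is independent of $p^*$, every measurable function $\hat q$ of $\big((Y_j)_{j\in B},\xi\big)$ satisfies

$$
\Pr(|\hat q-p^*|\le\delta)\le\tfrac12+W\sup_x\Pr(|p^*-x|\le\delta).
$$

The prior is atomless, so the right side is at most $3/4$ for some $\delta>0$ that does not depend on $B$. Conditioning on $N_n=B$ gives (8). ∎

**Proof of Proposition 3.** (a) Take $\gamma$ from Lemma 7 for $\delta/2$, and let $M=M\big(\min\{\delta,\gamma\}/2\big)$. Let $U_L$ be the supremum of $J_n$ over agents of depth $L$. Apply Lemma 8(b) to the neighbors that witness an agent's depth, and use (5). This gives

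$$
U_{L+1}\le\max\{\delta,\;U_L-\gamma/2\}.
$$

Since $U_0\le J_0$, any $L\ge2J_0/\gamma$ will do.

(b) The constants below depend only on $\eta$ and the densities. Put $\bar f=\sum_\theta f_\theta$. The matrix $V=\big(\int f_\theta f_{\theta'}/\bar f\,d\lambda\big)_{\theta,\theta'}$ is positive definite by linear independence.

Let $\Delta'$ be the set of distributions on $\Theta$ with all coordinates at least $\eta^2$, and let $\Phi(x)=\mathrm{KL}(G^*\|G_x)$. On $\Delta'$, the Hessian of $\Phi$ has entries $\int g^*f_\theta f_{\theta'}/g_x^2\,d\lambda$ and lies between $\eta V$ and $\eta^{-4}V$. At $x=\pi^*$, both $\Phi$ and its derivatives along the simplex vanish. Taylor's theorem therefore gives, for $x,x'\in\Delta'$ and $\kappa\in(0,1)$,

$$
c|x-\pi^*|^2\le\Phi(x)\le C|x-\pi^*|^2,\qquad \Phi(x')\le(1+\kappa)\Phi(x)+\frac C\kappa|x'-x|^2. \tag{9}
$$

Let $j$ be secondhand, and use the notation of Lemma 6 with $q=q_j$ and $\pi=\pi^*$. We have $q_j\ge\eta$ and $w\ge\eta$, so $r_j=a\,q_j\in\Delta'$. Also $a-1=Q(\pi^*-q_j)$, where $Q=\big(\int f_\theta f_{\theta'}/g_{q_j}\,d\lambda\big)_{\theta,\theta'}\succeq V$. Hence

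$$
|r_j-q_j|\ge\eta\,\lambda_{\min}(V)\,|\pi^*-q_j| .
$$

Pinsker's inequality, (9) and Lemma 6 now give $\Phi(r_j)\le(1-\kappa)\Phi(q_j)$ for a constant $\kappa\in(0,1)$. For a firsthand agent, $\Phi(r_j)=0$.

By linear independence, there is a finite partition $\mathcal A$ for which the linear map $x\mapsto(G_x(A))_{A\in\mathcal A}$ is injective on $\mathbb R^\Theta$. Let $n$ have depth $L+1$, with witnessing neighbors $B$, and put $\bar r=|B|^{-1}\sum_{j\in B}r_j\in\Delta'$. Let $\hat x$ be the point of $\Delta'$ whose image is nearest to $\hat p_B$. The image of $\bar r$ is $p_B$, so Lemma 8(a) gives $E|\hat x-\bar r|^2\le C/M$.

By Lemma 5(a), (9) and the convexity of $\Phi$,

$$
J_n\le E\,\Phi(\hat x)\le(1+\kappa)\,E\,\Phi(\bar r)+\frac{C'}M\le(1-\kappa^2)\,U_L+\frac{C'}M .
$$

Iterating from $U_0\le\log|\Theta|$ gives $U_L\le(1-\kappa^2)^L\log|\Theta|+C'/(\kappa^2M)$. The first inequality in (9) completes the proof. ∎

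**Proof of Proposition 4.** By induction on $L$, all sufficiently late agents have depth $L$. The upper bound thus follows from Proposition 3(b).

For the lower bound, let $e=\limsup E(q_n-p^*)^2$, and let $d$ bound the prior density. Put $Y_j=\operatorname{logit}\Pi_j=\operatorname{logit}q_j+s_j-\frac12$. Given $\mathcal H_j$, the law of $Y_j$ is $P(q_j,p^*)$, where

$$
P(x,p)=p\,\mathcal N\big(\operatorname{logit}x+\tfrac12,1\big)+(1-p)\,\mathcal N\big(\operatorname{logit}x-\tfrac12,1\big).
$$

Revealing the mixture component can only increase divergence. So for $x,p,z\in[\eta,1-\eta]$,

$$
\mathrm{KL}\big(P(x,p)\,\|\,P(z,z)\big)\le C_0\big[(x-z)^2+(p-z)^2\big].
$$

Divide $[\eta,1-\eta]$ into $k$ equal intervals, and let $z$ be the midpoint of the one containing $p^*$. Fix a large $n$, and let $\mathbb P$ be the law of $\big(p^*,(Y_j)_{j\in N_n}\big)$. Let $\mathbb Q$ be the law under which $p^*$ has the same prior and, given $p^*$, the $Y_j$ are independent draws from $P(z,z)$. The chain rule, convexity and $\min N_n\to\infty$ give

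$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{j\in N_n}E\,\mathrm{KL}\big(P(q_j,p^*)\,\|\,P(z,z)\big)\le C_1M\big(e+o(1)+k^{-2}\big).
$$

Under $\mathbb Q$, the observations depend on $p^*$ only through its interval. Each interval therefore contributes at most $2td$ to $\mathbb Q(|\hat q-p^*|\le t)$, for any function $\hat q$ of the observations. Choose $k=\lceil4\sqrt{C_1M}\rceil$ and $t=1/(8dk)$, so that this probability is at most $1/4$.

If $C_1Me<1/16$, then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1/8$ for large $n$. By Pinsker's inequality, the two laws then differ by at most $1/4$ on every event. Taking $\hat q=q_n$ gives $\Pr(|q_n-p^*|>t)\ge1/2$, and so $e\ge t^2/2$. In all cases,

$$
e\ge\min\left\{\frac1{16C_1M},\;\frac1{128\,d^2k^2}\right\}\ge\frac cM .\qquad∎
$$
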